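\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\ZZ}{\mathbf{Z}}

\begin{document}
\begin{center}
{\Large\textbf{A Short Proof of the CML Asymptotics for a Signed Integer Valued Autoregressive Model Based on Pegram's Operator}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
The MESINAR(1) model of Wu and Wang mixes extended binomial thinning with Skellam innovations. We give a short proof that its conditional maximum likelihood estimator is strongly consistent and asymptotically normal. Each Bessel function in the transition probability is replaced by the first term of its series, with a logarithmic error that is small uniformly in the order. This one estimate bounds the derivatives of the log-likelihood, gives the moments of the process, and shows that the Fisher information is nonsingular. Only two derivatives are used, and none of the seven regularity conditions of the original theorem has to be assumed.

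\noindent{\it Key words and phrases}: Asymptotic distribution, CMLE, Fisher information, Modified Bessel function, Pegram's operator.

\section{Introduction}
Differencing a series of counts gives integers of both signs, and several autoregressive models have been designed for such data. Kim and Park \cite{KP} used a signed binomial thinning operator. Andersson and Karlis \cite{AK} studied a signed process with Skellam innovations. Alzaid and Omair \cite{AO14} built the PDINAR(1) process from their extended binomial distribution \cite{AO12}.

Dependence can also be created by choosing at random between two mechanisms, as in Pegram \cite{Pegram}. For nonnegative counts, Khoo et al.\ \cite{KOB} and Shirozhan and Mohammadpour \cite{SM} combined this device with thinning. Wu and Wang \cite{WW} combined it with extended binomial thinning to obtain the MESINAR(1) model on $\ZZ$.

The main theorem of \cite{WW} gives the consistency and asymptotic normality of conditional maximum likelihood (CML) estimation. Its proof, the only one we know for this model, follows Franke and Seligmann \cite{FS} in checking a list of conditions (C1)--(C7) for a general theorem of Billingsley \cite{Bill}. The derivatives of the transition probability are expanded by Bessel recurrences, and the resulting series of products of Bessel functions are estimated. The conditions involve third derivatives, and nonsingularity of the information matrix remains a hypothesis.

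In this paper, we take logarithms before differentiating. Up to terms free of the parameter and a uniformly small remainder, the logarithm of each mixture component is then piecewise linear in the data, and the required facts can be read off from it. No Bessel recurrence is needed, and no theorem on maximum likelihood is quoted. From probability theory we use only the ergodic theorem for countable Markov chains and the martingale central limit theorem.

The general ideas are classical. Lemma \ref{lem} is the familiar equivalence $I_k(2u)\sim u^k/k!$ with two derivatives added. The Hessian formula for a mixture is a case of the identity of Louis \cite{Louis}. Separating mixture components by their tails goes back to Teicher \cite{Teicher}, and the moment bound is a drift argument \cite{MT}. The closing Taylor expansion is that of Cram\'er \cite{Cramer}, with the score treated as a martingale as in \cite{Bill}; see Foutz \cite{Foutz} for uniqueness of the consistent root. Our contribution is the reduction of everything specific to this model to Lemma \ref{lem}.

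Section 2 recalls the two distributions and the model. Section 3 states the theorem, and Section 4 concludes. The remaining proofs are in the Appendix.

\section{Definition and Basic Properties}
We begin with the two distributions and then turn to the process.

\subsection{Skellam Distribution}
For $k\in\ZZ$ and $u>0$, the modified Bessel function of the first kind is
\[
I_k(2u)=I_{-k}(2u)=\sum_{j=0}^{\infty}\frac{u^{|k|+2j}}{j!\,(|k|+j)!}.
\]
The difference of independent Poisson variables with means $\theta_1$ and $\theta_2$ has the Skellam distribution $PD(\theta_1,\theta_2)$ \cite{Skellam}, with probabilities
\[
q(y)=e^{-\theta_1-\theta_2}(\theta_1/\theta_2)^{y/2}I_y\big(2\sqrt{\theta_1\theta_2}\big),\qquad y\in\ZZ .
\]

\begin{lemma}\label{lem}
Define $r_k$ by
\[
I_k(2u)=\frac{u^{|k|}}{|k|!}\,e^{r_k(u)} .
\]
For every $U>0$ there is a constant $C$ such that
\[
|r_k(u)|+|r_k'(u)|+|r_k''(u)|\le \frac{C}{|k|+1},\qquad k\in\ZZ,\quad 0<u\le U .
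\]
Moreover, $r_0'(u)>0$ for $u>0$.
\end{lemma}
\begin{proof}
We have $r_k=\log(1+R_k)$, where
\[
R_k(u)=\sum_{j\ge1}\frac{u^{2j}}{j!\,(|k|+1)\cdots(|k|+j)} .
\]
The coefficients of $R_k$ are nonnegative and at most those of $(e^{u^2}-1)/(|k|+1)$. Hence $R_k$, $R_k'$ and $R_k''$ are positive and $O(1/(|k|+1))$ on $(0,U]$. Both claims follow from the chain rule.
\end{proof}

\subsection{Extended Binomial Distribution}
The convolution of $PD(u,u)$ and $PD(v,v)$ is $PD(u+v,u+v)$, that is,
\begin{equation}\label{add}
\sum_{y\in\ZZ}I_y(2u)I_{x-y}(2v)=I_x(2u+2v).
\end{equation}
So for $x\in\ZZ$, $0<p<1$ and $\beta>0$, the numbers $I_y(2p\beta)I_{x-y}(2(1-p)\beta)/I_x(2\beta)$, $y\in\ZZ$, sum to one. They form the extended binomial distribution $EB(x,p,\beta^2)$ \cite{AO12}, which is the law of the thinned variable $S_{p,\beta^2}(x)$ of \cite{AO14}.

\subsection{Models and Properties}
Fix a sign $\delta\in\{1,-1\}$, and let
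\[
\bw=(\phi,p,\beta,\theta_1,\theta_2)^\top\in\bO=(0,1)^2\times(0,\infty)^3 .
\]
In the MESINAR(1) process, $Z_t$ is $\delta S_{p,\beta^2}(Z_{t-1})$ with probability $\phi$, and is otherwise a new $PD(\theta_1,\theta_2)$ variable. Thus $\{Z_t\}$ is the Markov chain with transition probability
\[
f(x,y,\bw)=\phi K(x,y)+(1-\phi)q(y),\qquad
K(x,y)=\frac{I_y(2p\beta)\,I_{x-\delta y}(2(1-p)\beta)}{I_x(2\beta)} .
\]
The distribution of $Z_0$ is arbitrary, so the stationary process is included.

\begin{prop}\label{prop}
(i) For every compact $D\subset\bO$ there is a constant $C$ such that
\begin{equation}\label{tail}
\sum_{y\in\ZZ}2^{|y|}f(x,y,\bw)\le C(1+p)^{|x|},\qquad x\in\ZZ,\quad \bw\in D .
\end{equation}
(ii) For each $\bw$, the chain has a unique stationary distribution $\pi$. The law $\mu(x,y)=\pi(x)f(x,y,\bw)$ is positive on $\ZZ^2$ and has finite moments of all orders. For every $\mu$-integrable $h$,
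\begin{equation}\label{lln}
\frac1n\sum_{t=1}^n h(Z_{t-1},Z_t)\to E_\mu h\quad\text{almost surely.}
\end{equation}
\end{prop}
\begin{proof}
See Appendix A.2.
\end{proof}

\section{Estimation}
\subsection{CML Estimation Method}
Put $g=\log f$. Given $Z_0$, the log-likelihood of $Z_1,\ldots,Z_n$ is
\[
l_n(\bw)=\sum_{t=1}^n g(Z_{t-1},Z_t,\bw),
\]
and the likelihood equations are $\nabla l_n(\bw)=0$, where $\nabla$ acts on $\bw$. Let $\bw_0\in\bO$ be the true value, and let $\mu$ correspond to $\bw_0$. As in \cite{Bill}, a \emph{consistent solution} is a sequence of estimators that converges to $\bw_0$ in probability and solves the equations with probability tending to one.

\begin{theorem}\label{main}
The information matrix of one transition,
\[
G=E_\mu\big[\nabla g\,\nabla g^\top\big]=-E_\mu\big[\nabla^2g\big]\qquad(\text{derivatives at }\bw_0),
\]
is finite and positive definite. There is a closed ball $B\subset\bO$ centered at $\bw_0$ such that, almost surely for all large $n$, the likelihood equations have exactly one solution $\hat\bw_n$ in $B$. As $n\to\infty$,

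(a) $\hat\bw_n\to\bw_0$ almost surely,

(b) $\sqrt n(\hat\bw_n-\bw_0)\stackrel{d}{\longrightarrow}N(0,G^{-1})$.

\noindent Every consistent solution equals $\hat\bw_n$ with probability tending to one, and hence also satisfies (b).
\end{theorem}
\begin{proof}
See Appendix A.1.
\end{proof}

\begin{remark}
This is Theorem 1 of \cite{WW} without the hypotheses (C1)--(C7), and with the existence of the consistent solution proved. Such a solution is determined only up to changes on events of vanishing probability. Part (a) holds for every version that almost surely stays in $B$ and solves the equations from some $n$ on. It cannot hold for all versions. Indeed, by ergodicity the events $\{|Z_n|>\max_{t<n}|Z_t|\}$ have probability tending to zero but occur infinitely often, and on them $\hat\bw_n$ could be replaced by a fixed wrong value.
\end{remark}

\subsection{Choice of the Solution}
The ball $B$ depends on $\bw_0$, and we make no claim about roots outside it. The following complement, which is not needed for Theorem \ref{main}, shows that maximizing the likelihood finds the right root.

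\begin{corollary}\label{cor}
Let $D\subset\bO$ be compact, with $\bw_0$ in its interior. Almost surely for all large $n$, the only maximizer of $l_n$ over $D$ is $\hat\bw_n$. This maximizer therefore satisfies (a) and (b).
\end{corollary}
\begin{proof}
See Appendix A.3.
\end{proof}

\section{Conclusion and Prospect}
We have derived the CML asymptotics of the MESINAR(1) model, at every point of $\bO$ and for both signs of $\delta$, from one estimate on the Bessel series. It would be natural to try the same approach on the regression and bivariate extensions suggested in \cite{WW}. True values on the boundary of $\bO$ are not treated here.

\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{main}}
By conditioning, we may assume that $Z_0$ is fixed. Put $m=1+|x|+|y|$. Constants $C$ are uniform in $x$, $y$ and in $\bw$ ranging over a given compact subset of $\bO$. Matrices carry the operator norm.

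\medskip\noindent
{\it i. Derivatives.}
Write $f=e^a+e^b$, where $e^a=\phi K$ and $e^b=(1-\phi)q$. With $y^\pm=\max(\pm y,0)$, the definition of $r_k$ gives
\begin{align}
a(x,y)&=\log\phi+|y|\log(p\beta)+|x-\delta y|\log((1-p)\beta)-|x|\log\beta\notag\\
&\quad+\log\frac{|x|!}{|y|!\,|x-\delta y|!}+r_y(p\beta)+r_{x-\delta y}((1-p)\beta)-r_x(\beta),\label{a}\\
b(y)&=\log(1-\phi)-\theta_1-\theta_2+y^+\log\theta_1+y^-\log\theta_2-\log|y|!+r_y\big(\sqrt{\theta_1\theta_2}\big).\label{b}
\end{align}
The factorials do not involve $\bw$. By Lemma \ref{lem}, all first and second derivatives of $a$ and $b$ are therefore bounded by $Cm$. With $w=e^a/f\in(0,1)$,
\begin{align*}
\nabla g&=w\nabla a+(1-w)\nabla b,\\
\nabla^2g&=w\nabla^2a+(1-w)\nabla^2b+w(1-w)(\nabla a-\nabla b)(\nabla a-\nabla b)^\top .
\end{align*}
Hence
\begin{equation}\label{env}
|\nabla g|\le Cm,\qquad \|\nabla^2g\|\le Cm^2 .
\end{equation}
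Every power of $m$ is $\mu$-integrable by Proposition \ref{prop}, so $G$ is finite.

By \eqref{tail} and \eqref{env}, the derivatives $\nabla f=f\nabla g$ and $\nabla^2f=f(\nabla^2g+\nabla g\nabla g^\top)$ are bounded by $Cm^22^{|x|-|y|}$, which is summable in $y$. We may thus differentiate $\sum_yf=1$ twice, obtaining
\begin{equation}\label{score}
\sum_yf\,\nabla g=0,\qquad \sum_yf\,\big(\nabla^2g+\nabla g\nabla g^\top\big)=0 .
\end{equation}
In particular, the two expressions for $G$ agree.

\medskip\noindent
{\it ii. Nonsingularity.}
Suppose that $v^\top Gv=0$, and let $\partial$ denote the derivative at $\bw_0$ in the direction $v=(v_1,\ldots,v_5)^\top$. Since $\mu>0$, we have $e^a\partial a+e^b\partial b=\partial f=0$ for all $x,y$. For fixed $y$ and $x\to+\infty$, formula \eqref{a} gives
\begin{equation}\label{decay}
e^{a(x,y)}=O\big(x^{|y|}(1-p)^x\big),
\end{equation}
while $\partial a=O(x)$. As $b$ does not depend on $x$, it follows that $\partial b\equiv0$, and then that $\partial a\equiv0$. By \eqref{b} and Lemma \ref{lem},
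\[
0=\partial b(y)=-\frac{v_1}{1-\phi}-v_4-v_5+\frac{v_4}{\theta_1}\,y^++\frac{v_5}{\theta_2}\,y^-+o(1),\qquad y\to\pm\infty .
\]
So $v_4=v_5=0$, and then $v_1=0$. Next, for $x\ge0$,
\begin{equation}\label{a0}
a(x,0)=\log\phi+x\log(1-p)+r_0(p\beta)+r_x((1-p)\beta)-r_x(\beta),
\end{equation}
and therefore
\[
0=\partial a(x,0)=-\frac{v_2}{1-p}\,x+(\beta v_2+pv_3)\,r_0'(p\beta)+o(1),\qquad x\to+\infty .
\]
So $v_2=0$, and then $v_3=0$ because $r_0'>0$. Thus $G$ is positive definite. Let $2\lambda$ be its least eigenvalue.

\medskip\noindent
{\it iii. Consistency.}
Put $s_n=n^{-1}\nabla l_n(\bw_0)$ and $H_n(\bw)=-n^{-1}\nabla^2l_n(\bw)$. Let $B_\rho$ be the closed ball of radius $\rho$ about $\bw_0$. By \eqref{env} and dominated convergence,
\[
\Delta(\rho):=E_\mu\sup_{\bw\in B_\rho}\big\|\nabla^2g(x,y,\bw)-\nabla^2g(x,y,\bw_0)\big\|\to0\quad\text{as }\rho\to0 .
\]
By \eqref{lln} and \eqref{score}, almost surely $s_n\to0$ and, for all small rational $\rho$,
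\begin{equation}\label{hess}
\limsup_{n\to\infty}\ \sup_{\bw\in B_\rho}\|H_n(\bw)-G\|\le\Delta(\rho).
\end{equation}
Choose such a $\rho$ with $\Delta(\rho)<\lambda$, and set $B=B_\rho$. Almost surely for all large $n$, the eigenvalues of $H_n$ exceed $\lambda$ throughout $B$, so $l_n$ is strictly concave there.

Let $\hat\bw_n$ maximize $l_n$ over $B$. It is measurable, since the sample takes countably many values. With $d_n=\hat\bw_n-\bw_0$, Taylor's formula gives, for large $n$,
\[
0\le n^{-1}\big(l_n(\hat\bw_n)-l_n(\bw_0)\big)\le|s_n||d_n|-\tfrac{\lambda}{2}|d_n|^2 .
\]
Hence $|d_n|\le2|s_n|/\lambda\to0$, which is (a). In particular, $\hat\bw_n$ is eventually interior to $B$ and solves the likelihood equations. By strict concavity it is the only solution in $B$. Any consistent solution is a root in $B$ with probability tending to one, so it equals $\hat\bw_n$ with probability tending to one.

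\medskip\noindent
{\it iv. Asymptotic normality.}
We use the martingale central limit theorem in the following form \cite[Corollary 3.1]{HH}. If $\xi_t$ are square-integrable martingale differences for a filtration $(\mathcal F_t)$, and
\[
\frac1n\sum_{t=1}^nE[\xi_t^2\mid\mathcal F_{t-1}]\to\sigma^2,\qquad
\frac1{n^2}\sum_{t=1}^nE[\xi_t^4\mid\mathcal F_{t-1}]\to0
\]
in probability for a constant $\sigma^2$, then $n^{-1/2}\sum_{t\le n}\xi_t\stackrel{d}{\longrightarrow}N(0,\sigma^2)$.

For $v\in\mathbf R^5$, take $\xi_t=v^\top\nabla g(Z_{t-1},Z_t,\bw_0)$ and the filtration of the chain. These are square-integrable martingale differences by \eqref{tail}, \eqref{env} and \eqref{score}. Both conditional moments are $\pi$-integrable functions of $Z_{t-1}$, so \eqref{lln} gives the two limits, with $\sigma^2=v^\top Gv$. As $v$ is arbitrary, $\sqrt n\,s_n\stackrel{d}{\longrightarrow}N(0,G)$.

Finally, for large $n$ the equation $\nabla l_n(\hat\bw_n)=0$ reads
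\[
s_n=\bar H_nd_n,\qquad \bar H_n=\int_0^1H_n(\bw_0+ud_n)\,du .
\]
By (a) and \eqref{hess} with $\rho\to0$, we have $\bar H_n\to G$ almost surely. Slutsky's lemma yields (b). \hfill$\square$

\subsection{Proof of Proposition \ref{prop}: Stationarity and Ergodicity}
(i) The Bessel series shows term by term that $2^{|y|}I_y(2u)\le I_y(4u)$. By \eqref{add}, the symmetry $I_y=I_{-y}$ and Lemma \ref{lem},
\[
\sum_y2^{|y|}K(x,y)\le\frac{I_x(2(1+p)\beta)}{I_x(2\beta)}=(1+p)^{|x|}e^{r_x((1+p)\beta)-r_x(\beta)}\le C(1+p)^{|x|}.
\]
Also $\sum_y2^{|y|}q(y)\le e^{\theta_1+\theta_2}$, because the absolute difference of two Poisson variables is at most their sum. This proves \eqref{tail}.

(ii) Recall the ergodic theorem \cite[Chapters 13 and 17]{MT}. An irreducible aperiodic chain on a countable set, with a state of finite mean return time, has a unique stationary law, and this law is positive. From any initial distribution, the law at time $t$ converges to it, and time averages of integrable functions converge almost surely to their stationary means.

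Here $f>0$ and $f(x,0,\bw)\ge(1-\phi)q(0)$ for every $x$; a minorization of this kind also appears in \cite{WW}. So the chains $Z_t$ and $(Z_{t-1},Z_t)$ are irreducible and aperiodic, and their return times to $0$ and $(0,0)$ have geometric tails. This gives $\pi$, the positivity of $\mu$, and \eqref{lln}.

Since $1+p<2$, the right side of \eqref{tail} is at most $\frac12\,2^{|x|}+c$ for some $c$. Starting from $Z_0=0$, induction gives $E\,2^{|Z_t|}\le1+2c$ for all $t$. By Fatou's lemma, $\sum_x2^{|x|}\pi(x)\le1+2c$. Both marginals of $\mu$ equal $\pi$, so $\mu$ has moments of all orders. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}
First, $f$ determines $\bw$. By \eqref{decay}, $e^{b(y)}=\lim_{x\to+\infty}f(x,y,\bw)$, so $f$ determines $b$ and $a$. Letting $y\to\pm\infty$ in \eqref{b} recovers $\theta_1$, $\theta_2$ and then $\phi$. Letting $x\to+\infty$ in \eqref{a0} recovers $p$ and $r_0(p\beta)$, hence $\beta$.

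The rest is the argument of Wald \cite{Wald}. By \eqref{env} on the convex hull of $D$, the function
\[
M(\bw)=E_\mu\big[g(x,y,\bw)-g(x,y,\bw_0)\big]
\]
is finite and continuous on $D$. By Jensen's inequality and the previous paragraph, it is negative for $\bw\ne\bw_0$. By \eqref{lln}, almost surely the functions $n^{-1}(l_n-l_n(\bw_0))$ converge to $M$ on a countable dense subset of $D$. Their Lipschitz constants stay bounded by \eqref{env} and \eqref{lln}, so the convergence is uniform on $D$.

Hence, for large $n$, every maximizer over $D$ lies in $B$. For large $n$, the unique maximizer $\hat\bw_n$ over $B$ also lies in $D$, so the two coincide. \hfill$\square$

\end{document}
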